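\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\grpG}{\mathbf{G}}
\newcommand{\gothg}{\mathfrak{g}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\xo}{\mathring{\xi}}
\newcommand{\zo}{\mathring{z}}
\newcommand{\Xh}{\hat{X}}
\newcommand{\td}{\mathrm{d}}
\newcommand{\ddt}{\frac{\td}{\td t}}
\newcommand{\us}{\underline{s}}
\newcommand{\ur}{\underline{r}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\image}{im}
\DeclareMathOperator{\Ad}{Ad}

\title{A Scale Error in the Cost Makes Embedded Minimum Energy\\ State Estimation Globally Optimal on Closed Orbits}
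\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A minimum energy observer is meant to return the minimiser of a value function, but the equation that drives it only preserves a critical point.
Van Goor and Mahony derived an exact finite-dimensional form of this equation for systems that are linear in the embedding coordinates of a homogeneous space.
This paper shows that the same equation has a solution for all time and tracks the \emph{unique global minimiser}, once the cost includes one suitably weighted scalar error acting on the scale of homogeneous coordinates.
The result holds on every closed embedded orbit, for \emph{every} continuous input and measurement and every initial estimate.
The gains may depend on the observer, provided that they are bounded on bounded time intervals.
The new weight can be fixed in advance from bounds on the signals, or set by a feedback that leaves the original cost unchanged until its margin of optimality becomes small.
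On the sphere, no tuning of the original process gain gives the same guarantee.
For quaternion attitude estimation we find the exact condition on the weight.
Under persistent excitation, with a small initial gain and small noise, we also prove exponential input-to-state stability for initial errors up to any given angle below $\pi$.
\end{abstract}

\section{Introduction}

Estimating a state that evolves on a Lie-group or homogeneous space is a basic task in robotics and navigation.
Filters based on linearisation, such as the invariant extended Kalman filter \cite{BB}, come with local guarantees.
Constructive observers \cite{MHP} have large domains of convergence, but are not derived from an optimality criterion.
Minimum energy filtering \cite{Mortensen} supplies a criterion that makes sense globally: the estimate should minimise the value function, which is the least error energy needed to explain the data.
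On Lie-groups it has mostly led to near-optimal and second-order-optimal filters \cite{ZTM,STMA}.

Many systems of interest become linear when the state space is embedded in a Euclidean space.
Choukroun \textit{et al.} \cite{CBO} and Aguiar and Hespanha \cite{AH} filter in the ambient space and then normalise, while Forbes \textit{et al.} \cite{FRZ} impose a norm constraint by projecting the derivative of the estimate.
Liu and Shen \cite{LS} obtain global exponential stability from an ambient Kalman filter, provided that a reconstruction problem on the group is solved globally at each time.

The closest work is that of van Goor and Mahony \cite{vGM}, whose framework we adopt.
They pose the minimum energy problem in the error coordinates of an observer on the group.
Their main result \cite[Theorem 4.1]{vGM} states that, if the correction term solves a certain linear equation, then the estimate remains a critical point of the value function restricted to the manifold.
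The estimate is interpreted there as globally optimal, but the theorem shows neither that the equation stays solvable nor that the critical point is a minimiser.
This gap matters in practice.
With their choice of input matrix for attitude estimation, an arbitrarily small constant error in the length of the measured vector eventually either terminates the observer or makes its estimate the global \emph{maximiser} (Proposition \ref{prop:failure}).

In this paper we close the gap by adding one scalar error signal to the model, while keeping the correction equation of \cite{vGM}.
The paper makes three contributions.
\begin{itemize}
\item On every closed embedded orbit, for all continuous signals and all gains satisfying Assumption \ref{ass:data}, a suitable weight on the new error makes the observer exist for all time and track the unique global minimiser (Theorem \ref{thm:main}).
No observability, genericity or smallness of noise is assumed, and the observer needs neither resets nor an optimisation routine.
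\item We show that the extension is needed: on the sphere, no feedback law for the process gain of \cite{vGM} achieves this (Proposition \ref{prop:necessity}).
\item For quaternion attitude estimation we give a necessary and sufficient condition on the weight (Theorem \ref{thm:sharp}).
We also prove semi-global exponential stability under persistent excitation and small noise (Theorem \ref{thm:stability}).
\end{itemize}

The difficulty is that a new error signal discards information, and so could make the Hessian of the value function collapse.
The key step is a lower bound on the determinant of the Hessian that does not depend on the new weight (Lemma \ref{lem:det}).
It holds because the observer follows a critical point.

Optimality refers throughout to the extended cost.
As in \cite{vGM}, this cost is written in the error coordinates of the observer, and trajectories are constrained to the manifold only at the final time.
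On a general orbit we prove a global error bound, but we do not claim convergence.

\section{Preliminaries}

We write $|\cdot|$ for the Euclidean and Frobenius norms, $\|\cdot\|$ for the operator norm, and $|v|_A^2 = v^\top A v$ for $A \succeq 0$.
The symmetric positive-definite $m \times m$ matrices form the set $\Sym_+(m)$.

Let $\grpG$ be a closed subgroup of $\mathbf{GL}(m)$ with Lie-algebra $\gothg$, and let $\cdot^\wedge : \R^d \to \gothg$ be a linear isomorphism with inverse $\cdot^\vee$.
Following \cite{vGM}, define $\Upsilon_x, \overline{\Upsilon}_x \in \R^{m\times d}$ by
\[
\Upsilon_x \Delta^\vee = \Delta x, \qquad \overline{\Upsilon}_x \Delta^\vee = \Delta^\top x, \qquad x \in \R^m,\ \Delta \in \gothg .
\]

Fix an origin $\xo \in \R^m$.
We assume throughout that the orbit $\calM = \grpG \xo$ is a closed embedded submanifold of positive dimension.
Spheres, Stiefel manifolds, $\mathbf{SO}(n)$, $\mathbf{SE}(n)$ and $\mathbf{SL}(n)$ are examples.
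Write $\Upsilon = \Upsilon_{\xo}$.
The tangent space at $\xo$ is $\image \Upsilon$, and the normal space is $\calN = \ker \Upsilon^\top$.
With $\Pi$ the orthogonal projection onto $\calN$, set
\begin{align}\label{eq:kappa}
\kappa := \sup_{e \in \calM \setminus \{\xo\}} \frac{2 |\Pi (e - \xo)|}{|e - \xo|^2}.
\end{align}
This is the quotient that appears in Federer's characterisation of reach \cite{Federer}.
It is bounded near $\xo$ because $\calM$ is locally a smooth graph over its tangent space, and it is at most $2/|e-\xo|$ elsewhere.
Hence $\kappa$ is finite.
For the unit sphere, $\kappa = 1$.

\section{Problem Description}

The system is
\begin{align}\label{eq:system}
\dot{\xi} = -U_t \xi, \qquad y = C_t \xi, \qquad \xi \in \calM,
\end{align}
with known $U_t \in \gothg$ and $C_t \in \R^{n \times m}$.
The measured signal $y(t)$ is arbitrary, and need not be close to any output of \eqref{eq:system}.

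\subsection{Error System}

Given an initial estimate $\xi_0 \in \calM$, choose $\Xh_0 \in \grpG$ with $\Xh_0 \xi_0 = \xo$.
The observer and its estimate are
\begin{align}\label{eq:observer}
\dot{\Xh} = \Xh U_t + \Delta \Xh, \qquad \Xh(0) = \Xh_0, \qquad \hat{\xi} = \Xh^{-1} \xo \in \calM,
\end{align}
where $\Delta(t) \in \gothg$ is the correction term.
Along \eqref{eq:system}, the error $e = \Xh \xi$ obeys $\dot{e} = \Delta e$.
We adjoin a scale coordinate $s \in \R$ and define the \emph{scaled error system}
\begin{subequations}\label{eq:error}
\begin{align}
\dot{e} &= \Delta e + B_t \mu + \sqrt{\sigma}\, \xo\, \zeta, \\
\dot{s} &= \sqrt{\sigma}\, \zeta, \\
s\, y &= C_t \Xh^{-1} e + \nu .
\end{align}
\end{subequations}
Here $\mu \in \R^l$ and $\nu \in \R^n$ are the unknown dynamics and output errors, $\zeta \in \R$ is the unknown \emph{scale error}, and $\sigma(t) \geq 0$ is its \emph{weight}.
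The scale error acts along $(\xo,1)$, the vector of homogeneous coordinates of the origin.
Unknown scale factors also occur in the perspective outputs of \cite{AH}, where they model depth.

The system \eqref{eq:error} belongs to the class of error systems in \cite{vGM}.
It corresponds to the orbit $\calM \times \{1\} \subset \R^{m+1}$ with output matrix $(C_t, -y)$, zero output, and one more column in the input matrix.

\subsection{Minimum Energy Filtering}

For gains $H_0 \in \Sym_+(m)$, $Q_t \in \Sym_+(l)$ and $R_t \in \Sym_+(n)$, the cost of a trajectory of \eqref{eq:error} and the value function are
\begin{align}
\calJ_t &:= \frac12 |e(0) - s(0)\xo|_{H_0}^2 + \frac12 \int_0^t \left( |\mu|_{Q_\tau}^2 + \zeta^2 + |\nu|_{R_\tau}^2 \right) \td\tau, \notag \\
V_t(e) &:= \min \{ \calJ_t \mid e(t) = e,\ s(t) = 1 \}. \label{eq:value}
\end{align}
The observer trajectory, gains and weight are held fixed in this minimisation.
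If $\sigma \equiv 0$, then $s \equiv 1$ and $V_t$ is the value function of \cite{vGM}.
We abbreviate
\begin{align*}
S &:= B_t Q_t^{-1} B_t^\top, & W &:= \Xh^{-\top} C_t^\top R_t C_t \Xh^{-1}, \\
r &:= \Xh^{-\top} C_t^\top R_t (C_t \hat{\xi} - y), & w &:= |C_t \hat{\xi} - y|_{R_t}^2,
\end{align*}
and call $S$ the \emph{process gain}.

\begin{assumption}\label{ass:data}
The signals $U_t, C_t, y$ are continuous on $[0,\infty)$.
The matrices $B_t, Q_t, R_t$ are continuous functions of $(t,\Xh)$, locally Lipschitz in $\Xh$.
There is a non-decreasing function $\beta$ such that, for all $t \geq 0$ and $\Xh \in \grpG$,
\[
|U_t|,\ |C_t|,\ |y(t)|,\ |R_t|,\ |\Xh^{-1} S \Xh^{-\top}| \ \leq\ \beta(t).
\]
\end{assumption}

The existence of $\beta$ is automatic when $\grpG$ is compact.
Otherwise it requires that gains which grow with the observer state be saturated.

The next two lemmas hold for any continuous $\Delta(t)$ and $\sigma(t) \geq 0$.
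Both are proved in the Appendix.
The first is the usual least squares computation \cite{Willems}.

\begin{lemma}\label{lem:riccati}
The value function is
\begin{align}\label{eq:quadratic}
V_t(e) = \frac12 \lambda + \langle \eta, e - \xo \rangle + \frac12 |e - \xo|_H^2,
\end{align}
where $H(0) = H_0$, $\eta(0) = 0$, $\lambda(0) = 0$, and
\begin{subequations}\label{eq:riccati}
\begin{align}
\dot{H} &= -H\Delta - \Delta^\top H - H S H + W - \sigma \eta \eta^\top, \label{eq:H}\\
\dot{\eta} &= -H \Delta \xo - \Delta^\top \eta - H S \eta + r - \sigma \lambda \eta, \label{eq:eta}\\
\dot{\lambda} &= -2\langle \eta, \Delta \xo\rangle - |\eta|_S^2 + w - \sigma \lambda^2. \label{eq:lambda}
\end{align}
\end{subequations}
Moreover, $H \succ 0$ and $a := \eta^\top H^{-1} \eta \leq \lambda$.
\end{lemma}

The last term of \eqref{eq:H} lowers the Hessian at a rate proportional to $\sigma$.
Along a critical point, its total effect is nevertheless limited.

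\begin{lemma}\label{lem:det}
Suppose that $\eta \in \calN$ on $[0,t]$, and let
\[
D(t) := \det H_0 \, \exp \left( - \int_0^t \big( 2 \tr \Delta + \tr (S H) \big) \td\tau \right).
\]
Then $\det H(t) \geq D(t)$.
If $\lambda(t) > 0$, then also $(1 - a/\lambda) \det H \geq D$ at time $t$.
\end{lemma}

\section{Observer Design}

The origin is a critical point of $V_t|_\calM$ exactly when $\eta \in \calN$.
The correction of \cite[Theorem 4.1]{vGM}, which preserves this condition when $\sigma = 0$, is defined by
\begin{align}\label{eq:correction}
P \Delta^\vee = \Upsilon^\top (r - H S \eta), \qquad P := \Upsilon^\top H \Upsilon + \Upsilon^\top \overline{\Upsilon}_\eta .
\end{align}
We use the same equation.
When it has several solutions, we take the one that minimises $|\Xh^{-1} \Delta \Xh|$.

To measure how close a critical point is to losing global optimality, define, for $(H,\eta) \in \Sym_+(m) \times \calN$,
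\[
\rho_\star(H,\eta) := \max\left\{ 0,\ \sup_{e \in \calM \setminus \{\xo\}} \frac{-2 \langle \eta, e - \xo \rangle}{|e - \xo|_H^2} \right\}.
\]
By \eqref{eq:quadratic}, the origin minimises $V_t|_\calM$ if and only if $\rho_\star \leq 1$.
We call a locally Lipschitz function $\rho \geq \rho_\star$ on $\Sym_+(m) \times \calN$ an \emph{index} if
\begin{align}\label{eq:index}
\rho(H', \alpha \eta) \leq \frac{\alpha}{\alpha'} \rho(H,\eta) \qquad \text{whenever } \alpha \geq 0,\ \alpha' > 0,\ H' \succeq \alpha' H .
\end{align}
By \eqref{eq:kappa}, an explicit index is
\begin{align}\label{eq:explicit}
\rho(H,\eta) = \kappa\, |\eta|\, \|H^{-1}\| .
\end{align}
The function $\rho_\star$ is itself an index, since \eqref{eq:kappa} makes the quotients in its definition locally Lipschitz uniformly in $e$.

\begin{theorem}\label{thm:main}
Let $\calM$ be a closed embedded orbit and let Assumption \ref{ass:data} hold.
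Fix an index $\rho$ and a number $\bar{\rho} \in (0,1)$.
There is a continuous function $\sigma_\star(t)$, depending only on $\beta, \grpG, \xo, \Xh_0, H_0, \rho$ and $\bar{\rho}$, with the following property.
Suppose that the weight is chosen in one of two ways:
\begin{enumerate}
\item[(a)] $\sigma(t)$ is any continuous function with $\sigma \geq \sigma_\star$;
\item[(b)] $\sigma = \psi(\rho(H,\eta))$, where $\psi : [0,\bar{\rho}) \to [0,\infty)$ is locally Lipschitz and tends to infinity at $\bar{\rho}$.
\end{enumerate}
Then the observer \eqref{eq:observer}, \eqref{eq:riccati}, \eqref{eq:correction} has a unique continuously differentiable solution on $[0,\infty)$.
Along it, $P \succeq (1-\bar{\rho}) \Upsilon^\top H \Upsilon$ and
\begin{align}\label{eq:growth}
V_t(e) - V_t(\xo) \geq \frac{1 - \bar{\rho}}{2} |e - \xo|_H^2 \qquad \text{for all } e \in \calM,\ t \geq 0 .
\end{align}
In particular, $\xo$ is the unique global minimiser of $V_t|_\calM$ at every time.
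\end{theorem}

\begin{proof}
\emph{Step 1: local existence.}
Let $\mathcal{O}$ be the open set of states $(\Xh,H,\eta,\lambda)$ in $\grpG \times \Sym_+(m) \times \calN \times \R$ with $\rho(H,\eta) < \bar{\rho}$.
It contains the initial state, since \eqref{eq:index} gives $\rho(H,0) = 0$.
On $\mathcal{O}$, the quadratic \eqref{eq:quadratic} satisfies \eqref{eq:growth} because $\rho_\star \leq \rho$.

For $u, v \in \R^d$,
\[
u^\top P v = \langle H \Upsilon u, \Upsilon v \rangle + \langle \eta, v^\wedge u^\wedge \xo \rangle .
\]
This is symmetric in $u$ and $v$, because $[v^\wedge,u^\wedge]\xo$ is tangent and $\eta$ is normal.
It vanishes for $u \in \ker \Upsilon$.
Expanding \eqref{eq:growth} to second order along $e = \exp(\tau u^\wedge)\xo$ gives $P \succeq (1-\bar{\rho}) \Upsilon^\top H \Upsilon$.
Thus $\ker P = \ker \Upsilon$ and $\image P = \image \Upsilon^\top$.
It follows that \eqref{eq:correction} is solvable, that it determines $\Delta^\vee$ modulo the fixed subspace $\ker \Upsilon$, and that the selected solution is locally Lipschitz on $\mathcal{O}$.
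By \eqref{eq:eta},
\[
\Upsilon^\top \dot{\eta} = -P \Delta^\vee + \Upsilon^\top (r - HS\eta) - \sigma \lambda \Upsilon^\top \eta = 0 .
\]
The observer is therefore a locally Lipschitz differential equation on $\mathcal{O}$.
Let $[0,t_*)$ be the interval of its maximal solution.
It remains to show that $t_* = \infty$.

\emph{Step 2: bounds that do not depend on the weight.}
Fix $T > 0$ and consider times $t \leq T$ with $t < t_*$.
The bounds and positive constants $c_i$ below depend only on $T$ and on the quantities listed for $\sigma_\star$.
In particular, they do not depend on $\sigma$.
In the coordinates of the original system, set
\[
K := \Xh^\top H \Xh, \qquad \eta' := \Xh^\top \eta, \qquad S' := \Xh^{-1} S \Xh^{-\top}, \qquad \Delta' := \Xh^{-1} \Delta \Xh .
\]
From \eqref{eq:observer} and \eqref{eq:H},
\begin{align}\label{eq:K}
\dot{K} = U_t^\top K + K U_t - K S' K + C_t^\top R_t C_t - \sigma \eta' \eta'^\top .
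\end{align}
Gr\"onwall's inequality for $\tr K$ gives $K \preceq c_1 I$, so $\tr(SH) = \tr(S'K)$ is bounded.
Since $\ddt \log |\det \Xh| = \tr U_t + \tr \Delta$, the correction term cancels in
\[
(\det \Xh)^2 D(t) = \det K(0) \exp \left( \int_0^t \big( 2 \tr U_\tau - \tr (S'K) \big) \td\tau \right) \geq c_2 .
\]
Lemma \ref{lem:det} gives $\det K \geq c_2$, and $(1-a/\lambda)\det K \geq c_2$ when $\lambda > 0$.
Combined with $K \preceq c_1 I$, these yield
\begin{align}\label{eq:lower}
K \succeq c_3 I, \qquad \lambda - a \geq c_4 \lambda .
\end{align}
The second inequality is trivial when $\lambda = 0$.

Let $x(t) \in \calM$ solve $\dot{x} = -U_t x$ with $x(0) = \xi_0$.
Then $e = \Xh x$, $s = 1$, $\mu = 0$, $\zeta = 0$ defines a trajectory of \eqref{eq:error} with zero initial cost.
By \eqref{eq:growth},
\[
\lambda + (1-\bar{\rho}) |x - \hat{\xi}|_K^2 \leq 2 V_t(\Xh x) \leq \int_0^t |y - C_\tau x|_{R_\tau}^2 \td\tau .
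\]
Hence $\lambda$ and $\hat{\xi}$ are bounded.
So is $\eta'$, since $|\eta'|^2 \leq c_1 a \leq c_1 \lambda$.
As $\calM$ is closed, $\hat{\xi}$ stays in a fixed compact subset of $\calM$.

Pairing \eqref{eq:correction} with $\Delta^\vee$, and using $\Delta \xo = \Xh \Delta' \hat{\xi}$, we obtain
\[
(1-\bar{\rho}) |\Delta' \hat{\xi}|_K^2 \leq \langle \Delta' \hat{\xi},\ C_t^\top R_t (C_t \hat{\xi} - y) - K S' \eta' \rangle .
\]
Thus $\Delta' \hat{\xi}$ is bounded.
By the selection rule, $\Delta'$ is the element of $\gothg$ of least norm with this value of $\Delta' \hat{\xi}$.
The map $\Delta' \mapsto \Delta' \xi$ has constant rank for $\xi \in \calM$, so its pseudo-inverse is bounded on compact subsets of $\calM$.
Therefore $\Delta'$ is bounded.
Since $\dot{\Xh} = \Xh (U_t + \Delta')$, both $\Xh$ and $\Xh^{-1}$ are bounded.

We conclude that $\Delta, S, W, r, w$ are bounded, and that the state stays in a fixed compact subset of $\grpG \times \Sym_+(m) \times \calN \times \R$.
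The index is locally Lipschitz and vanishes at $\eta = 0$, and $|\eta|^2 \leq \|H\| \lambda$.
Together with \eqref{eq:lambda}, this gives
\begin{align}\label{eq:rholambda}
\rho^2 \leq c_5 \lambda, \qquad \dot{\lambda} \leq c_6 - \sigma \lambda^2 .
\end{align}
To prove $t_* > T$, it now suffices to keep $\rho$ away from $\bar{\rho}$.

\emph{Step 3: prescribed weight.}
For each integer $j \geq 1$, take the constants for $T = j$ and choose $\sigma_j > 0$ with
\[
c_5 \left( \sqrt{c_6/\sigma_j} + 1/\sigma_j \right) \leq \bar{\rho}^2/4 .
\]
Let $\sigma_\star$ be continuous, with $\sigma_\star \geq \sigma_j$ on $[j-2,j] \cap [0,\infty)$ for every $j$.
For $j \geq 2$, the function $\sqrt{c_6/\sigma_j} + 1/(\sigma_j (t-j+2))$ is a supersolution of $\dot{\lambda} = c_6 - \sigma_j \lambda^2$ on $(j-2,j]$ that is infinite at the left end.
For $j=1$, the constant $\sqrt{c_6/\sigma_1}$ is a supersolution and $\lambda(0) = 0$.
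In case (a), \eqref{eq:rholambda} therefore gives $\rho \leq \bar{\rho}/2$ on $[j-1,j] \cap [0,t_*)$ for every $j$.
Hence $t_* = \infty$.

\emph{Step 4: feedback weight.}
By Step 2, $(\dot{H},\dot{\eta})$ is the sum of $-\sigma(\eta\eta^\top, \lambda\eta)$ and a bounded term whose second component lies in $\calN$.
Since $\eta\eta^\top \preceq a H$, property \eqref{eq:index} gives, for small $\tau > 0$,
\[
\rho \big( H - \tau\sigma\eta\eta^\top,\ (1 - \tau\sigma\lambda)\eta \big) \leq \frac{1 - \tau\sigma\lambda}{1 - \tau\sigma a}\, \rho(H,\eta) .
\]
The function $\rho$ is locally Lipschitz in time.
By \eqref{eq:lower} and \eqref{eq:rholambda}, it satisfies
\[
\dot{\rho} \leq c_7 - \sigma (\lambda - a) \rho \leq c_7 - \frac{c_4}{c_5}\, \psi(\rho)\, \rho^3
\]
almost everywhere.
The right-hand side is negative on some interval $[\rho_1, \bar{\rho})$.
Since $\rho$ starts at zero, it cannot exceed $\rho_1$ up to time $T$.
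Hence $t_* > T$, and $T$ was arbitrary.
\end{proof}

Theorem \ref{thm:main} gives an error bound in terms of the original cost, with no linearisation and no restriction on the initial error.

\begin{corollary}\label{cor:bound}
Under the hypotheses of Theorem \ref{thm:main}, suppose that $\xi(t) \in \calM$ and that $e = \Xh \xi$ satisfies \eqref{eq:error} with $s \equiv 1$ and $\zeta \equiv 0$.
Then
\[
(1-\bar{\rho}) |\xi(t) - \hat{\xi}(t)|_{K(t)}^2 \leq |\xi(0) - \xi_0|_{K(0)}^2 + \int_0^t \left( |\mu|_{Q_\tau}^2 + |\nu|_{R_\tau}^2 \right) \td\tau .
\]
On each bounded time interval, $K = \Xh^\top H \Xh$ has a positive lower bound that is independent of the weight.
\end{corollary}

\begin{proof}
The right-hand side is $2\calJ_t \geq 2V_t(e(t))$.
Apply \eqref{eq:growth}, $V_t(\xo) \geq 0$ and \eqref{eq:lower}.
\end{proof}

\subsection{Selection of Gain Matrices}

The matrices $H_0, B_t, Q_t, R_t$ may be tuned to the sensors as in \cite[Section 4.1]{vGM}, subject to Assumption \ref{ass:data}.
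This includes the input matrix $B_t = \Upsilon \Ad_{\Xh}^\vee$ proposed there, where $\Ad_{\Xh}^\vee u = (\Xh u^\wedge \Xh^{-1})^\vee$.
Rule (b) with the index \eqref{eq:explicit} needs no knowledge of $\beta$.
It adds one scalar state and one eigenvalue computation to the original observer.

The function $\psi$ may vanish on any interval $[0,\rho_0]$ with $\rho_0 < \bar{\rho}$.
The cost and the estimate then coincide with those of \cite{vGM} until $\rho$ first exceeds $\rho_0$.
With $\rho = \rho_\star$, this threshold can be placed arbitrarily close to $1$, the level beyond which the original estimate is no longer optimal.

Retuning the process gain cannot replace the scale error, even if the gain is unbounded and acts in normal directions.

\begin{proposition}\label{prop:necessity}
Let $\calM$ be the unit sphere with $\grpG = \mathbf{SO}(m)$, $m \geq 2$, and let $U_t = 0$, $C_t = R_t = I$ and $\sigma = 0$.
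Let $S \succeq 0$ be any continuous function of $(t,\Xh,H,\eta,\lambda)$ that is locally Lipschitz in the state.
Then there is a continuous signal $y$ for which the observer has no solution on $[0,1]$ along which $\xo$ is always the unique global minimiser of $V_t|_\calM$ and is non-degenerate.
\end{proposition}

\begin{proof}
Up to a constant, $V_t(\Xh x) = \frac12 |x|_K^2 - \langle b, x \rangle$ with $b = K\hat{\xi} - \eta'$.
Equations \eqref{eq:observer}, \eqref{eq:eta} and \eqref{eq:K} give
\[
\dot{K} = I - K S' K, \qquad \dot{b} = y - K S' b, \qquad b(0) = K(0) \xi_0 .
\]
As in Step 1, the observer is a locally Lipschitz differential equation on the open set of states at which $\xo$ is a non-degenerate local minimiser.
Substitute $y = (1-t)\xi_0 - K \xi_0$, and let $[0,t_*)$ be the maximal interval of the resulting solution in that set.
Differentiation shows that $b = (1-t) K \xi_0$.

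If $t_* > 1$, then $b(1) = 0$, so the minimisers at time $1$ come in antipodal pairs.
If $t_* \leq 1$, then $K$ has a limit at $t_*$, since $K - tI$ is non-increasing and bounded below.
The signal $y$ therefore extends continuously to $[0,\infty)$.
A solution with the stated properties for this signal would agree with ours on $[0,t_*)$ and have a limit in the open set at $t_*$.
This contradicts maximality.
\end{proof}

\section{Example: Quaternion Attitude Estimation}

In the attitude problem of \cite{vGM} the output is already homogeneous.
The length of the quaternion can then serve as the scale, and no extra coordinate is needed.
The equations decouple, which allows a sharp result.

\subsection{Problem Description of the Example}

Let $q = (q_r,q_v) \in \calM = \mathrm{S}^3$ be the attitude, with $q$ and $-q$ representing the same rotation, and let $\xo = (1,0_3)$.
Let $\omega$ be the measured angular velocity, and let $z$ be a body-frame measurement of a reference vector $\zo$.
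All three signals are continuous.
With $*$ denoting the quaternion product, the model of \cite{CBO,vGM} is \eqref{eq:system} with
\[
\delta^\wedge = \begin{pmatrix} 0 & \delta^\top \\ -\delta & \delta^\times \end{pmatrix}, \qquad U_t = \tfrac12 \omega^\wedge, \qquad C_t q = q * (0,z) - (0,\zo) * q, \qquad y = 0 .
\]
The group $\grpG = \exp \gothg$ consists of orthogonal matrices, and $\|\delta^\wedge\| = |\delta|$.

Take the initial cost $\frac12 |e|_{H_0}^2$ with $H_0 = \diag(0, h I_3)$ and $h > 0$, which vanishes at $\pm\xo$.
The error system is
\[
\dot{e} = \Delta e + \Upsilon \Ad_{\Xh}^\vee \mu + \sqrt{\sigma}\,\xo\,\zeta, \qquad 0 = C_t \Xh^{-1} e + \nu,
\]
with the same stage cost as before.
This is the model of \cite{vGM} with one more column in the input matrix.
The full process gain is $S = \diag(\sigma, S_v)$, where $S_v \in \Sym_+(3)$ has the eigenvalues of $Q_t^{-1}$.

As in Lemma \ref{lem:riccati}, $V_t(e) = \frac12 |e|_H^2$ with $\dot{H} = -H\Delta - \Delta^\top H - HSH + W$.
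The origin is critical exactly when $H = \diag(\lambda, H_v)$.
Writing $\Delta = \delta^\wedge$ and $W = \left(\begin{smallmatrix} w & g^\top \\ g & W_v \end{smallmatrix}\right)$, the observer consists of \eqref{eq:observer} and
\begin{align}\label{eq:quat}
(H_v - \lambda I)\delta = -g, \qquad
\dot{H}_v = [\delta^\times, H_v] - H_v S_v H_v + W_v, \qquad
\dot{\lambda} = w - \sigma \lambda^2 .
\end{align}
The points $\pm\xo$ are the only global minimisers if and only if $H_v \succ \lambda I$.
We refer below to the bounds
\begin{align}
S_v &\preceq \bar{s} I, & C_t^\top R_t C_t &\preceq \bar{w} I, \label{eq:upper}\\
S_v &\succeq \us I, & R_t &\succeq \ur I, \label{eq:lowerq}
\end{align}
with positive constants $\bar{s}, \bar{w}, \us, \ur$.

\subsection{Optimality and Stability Results}

Without the scale error, the residual accumulates in $\lambda$ while $H_v$ stays bounded.

\begin{proposition}\label{prop:failure}
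Let $\sigma = 0$, assume \eqref{eq:upper} and \eqref{eq:lowerq}, and suppose that $\big| |z| - |\zo| \big| \geq \epsilon > 0$ at all times.
If a solution of \eqref{eq:quat} exists up to a time
\[
t > \frac{\max\{h, \sqrt{\bar{w}/\us}\}}{\ur\, \epsilon^2},
\]
then $\pm\xo$ are the only global maximisers of $V_t|_\calM$.
\end{proposition}

\begin{proof}
The quaternion norm is multiplicative, so $|C_t q| \geq \epsilon$ for every unit $q$.
Hence $\lambda(t) \geq \ur \epsilon^2 t$.
The commutator in \eqref{eq:quat} does not move eigenvalues, so the largest eigenvalue $p$ of $H_v$ satisfies $\dot{p} \leq \bar{w} - \us p^2$ almost everywhere.
Thus $p \leq \max\{h, \sqrt{\bar{w}/\us}\} < \lambda(t)$.
\end{proof}

The weights that guarantee optimality can be described exactly.

\begin{theorem}\label{thm:sharp}
Let $\sigma(t) \geq 0$ be continuous, and let $\Lambda$ solve $\dot{\Lambda} = \bar{w} - \sigma \Lambda^2$ with $\Lambda(0) = 0$.
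For each $T > 0$, the following are equivalent.
\begin{enumerate}
\item[(i)] For every initial estimate and all data satisfying \eqref{eq:upper}, the observer exists on $[0,T]$, and $\pm\xo$ are the only global minimisers of $V_t|_\calM$ throughout.
\item[(ii)] $\Lambda(t) < k(t) := (1/h + \bar{s} t)^{-1}$ on $[0,T]$.
\end{enumerate}
Both hold for all $T$ if $\sigma(t) \geq \bar{s} + \bar{w}(1/h + \bar{s}t)^2$.
\end{theorem}

\begin{proof}
While $H_v \succ \lambda I$, we have $0 \leq \lambda \leq \Lambda$, $H_v \preceq (h + \bar{w}t) I$, and
\begin{align}\label{eq:inverse}
\ddt H_v^{-1} = [\delta^\times, H_v^{-1}] + S_v - H_v^{-1} W_v H_v^{-1}.
\end{align}
Hence $\|H_v^{-1}\|$ grows at rate at most $\bar{s}$, and $H_v \succeq k I$.
Under (ii), the solution stays in a compact subset of $\{H_v \succ \lambda I\}$ up to time $T$, which proves (i).

Conversely, take $\Xh_0 = I$, $\omega = 0$, $\zo = -z = (0,0,1)$, $R_t = \frac{\bar{w}}{4} I$ and $S_v = \bar{s} I$.
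Then $C_t^\top R_t C_t = \bar{w} \diag(1,0,0,1)$.
While $H_v \succ \lambda I$, the unique solution has $\delta = 0$ and $\lambda = \Lambda$, and the smallest eigenvalue of $H_v$ is $k$.
So (i) fails at the first time when $\Lambda = k$.

Finally, the stated bound on $\sigma$ gives $\dot{k} = -\bar{s}k^2 \geq \bar{w} - \sigma k^2$.
Since $k(0) > \Lambda(0)$, comparison yields (ii).
\end{proof}

A large weight does not harm stability: the constants in the next theorem are independent of $\sigma$.
Let $\Phi$ be the transition matrix of $\dot{x} = -U_t x$.
We call the data \emph{persistently exciting} if there are $T_0, \alpha > 0$ such that, for every $t \geq 0$, the second smallest eigenvalue of
\[
\ur \int_t^{t+T_0} \Phi(\tau,t)^\top C_\tau^\top C_\tau \Phi(\tau,t)\, \td\tau
\]
is at least $\alpha$.
For exact data this reduces to the familiar condition $4\ur \int_t^{t+T_0} (|\zo|^2 I - \zo \zo^\top) \td\tau \succeq \alpha I$.

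\begin{theorem}\label{thm:stability}
Assume \eqref{eq:upper}, \eqref{eq:lowerq} and persistent excitation, and fix $\theta_0 \in (0,\pi)$.
There is $h_\star > 0$, depending only on $\theta_0$ and the constants in these assumptions, with the following property.
For each $h \in (0,h_\star]$ there are $\epsilon_\star, c > 0$, depending only on the same quantities and $h$, such that the conditions
\begin{itemize}
\item $\sigma(t)$ is continuous and $\sigma \geq \max\{\us,\ 16\bar{w}/h^2\}$,
\item the true attitude satisfies $|\dot{q} + U_t q| \leq \epsilon$ and $|C_t q|_{R_t} \leq \epsilon$, with $\epsilon \leq \epsilon_\star$,
\item the rotation angle $\theta(t)$ between the true and estimated attitudes has $\theta(0) \leq \theta_0$,
\end{itemize}
imply that the observer exists for all time, that $\pm\xo$ are always the only global minimisers of $V_t|_\calM$, and that
\[
\theta(t) \leq c \left( \exp(-\us h t/16)\, \theta(0) + \epsilon \right).
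\]
\end{theorem}

The proof is in the Appendix.
The weight $\sigma(t) = \bar{s} + 16\bar{w}(1/h + \bar{s}t)^2$ meets the conditions of Theorems \ref{thm:sharp} and \ref{thm:stability} together.
It gives a single filter that is optimal for all data satisfying \eqref{eq:upper}, and stable under the hypotheses of Theorem \ref{thm:stability}.
Under those hypotheses a constant weight already suffices.
They allow the small sensor errors that defeat the original filter in Proposition \ref{prop:failure}.

\section{Conclusion}

This paper strengthens the critical point theorem of van Goor and Mahony to a theorem on existence and global optimality, at the price of one more scalar error in the cost.
On any closed embedded orbit, with gains that are bounded on bounded time intervals, their correction equation then tracks the unique global minimiser for every continuous signal.
The proof rests on a determinant bound that limits the information lost to the new error, whatever its weight.
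For attitude estimation the admissible weights are characterised exactly, and the optimal filter is semi-globally exponentially stable under persistent excitation and small noise.

\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma \ref{lem:riccati}]
In the coordinates $\chi = (e - s\xo,\ s)$, the system \eqref{eq:error} reads $\dot{\chi} = \mathbf{A}\chi + (B_t\mu, \sqrt{\sigma}\zeta)$ with $|\nu|_{R_t}^2 = |\chi|_{\mathbf{W}}^2$, where
\[
\mathbf{A} = \begin{pmatrix} \Delta & \Delta\xo \\ 0 & 0 \end{pmatrix}, \qquad
\mathbf{W} = \begin{pmatrix} W & r \\ r^\top & w \end{pmatrix} \succeq 0 .
\]
With $\mathbf{S} = \diag(S,\sigma)$ and $\mathbf{H} = \left(\begin{smallmatrix} H & \eta \\ \eta^\top & \lambda \end{smallmatrix}\right)$, the equations \eqref{eq:riccati} are the blocks of
\begin{align}\label{eq:big}
\dot{\mathbf{H}} = -\mathbf{H}\mathbf{A} - \mathbf{A}^\top \mathbf{H} - \mathbf{H}\mathbf{S}\mathbf{H} + \mathbf{W}, \qquad \mathbf{H}(0) = \diag(H_0, 0).
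\end{align}
Write $\mathbf{H}\chi = (p_1,p_2) \in \R^m \times \R$.
Along any trajectory,
\[
\ddt \chi^\top \mathbf{H} \chi = |\mu|_{Q_t}^2 + \zeta^2 + |\nu|_{R_t}^2 - |\mu - Q_t^{-1} B_t^\top p_1|_{Q_t}^2 - (\zeta - \sqrt{\sigma} p_2)^2 .
\]
Integration gives $2\calJ_t \geq \chi(t)^\top \mathbf{H}(t) \chi(t)$.
Equality is attained by setting the last two squares to zero and solving the resulting linear equation backwards from $\chi(t)$.
Thus $\frac12 \chi^\top \mathbf{H} \chi$ is the least cost of reaching $\chi$, and $s = 1$ gives \eqref{eq:quadratic}.

This least cost lies between zero and the cost of the trajectory with $\mu = 0$ and $\zeta = 0$.
Hence $\mathbf{H} \succeq 0$, and \eqref{eq:big} has no finite escape.
A trajectory of zero cost with $s(t) = 0$ has $\mu = 0$, $\zeta = 0$, $s \equiv 0$ and $e(0) = 0$, so it has $e(t) = 0$.
Therefore $H \succ 0$.
The Schur complement of $H$ in $\mathbf{H}$ is $\lambda - a$, which is thus non-negative.
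\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:det}]
For $\epsilon > 0$, set $\lambda_\epsilon = \lambda + \epsilon$ and
\[
J := H - \frac{\eta\eta^\top}{\lambda_\epsilon}, \qquad
Z := \begin{pmatrix} I \\ -\eta^\top/\lambda_\epsilon \end{pmatrix}, \qquad
A := \Delta - \frac{\Delta\xo\,\eta^\top}{\lambda_\epsilon}.
\]
Since $a < \lambda_\epsilon$, we have $0 \prec J \preceq H$ and $\det J = (1 - a/\lambda_\epsilon)\det H$.
Direct computation gives
\[
\dot{J} = Z^\top \dot{\mathbf{H}} Z, \qquad
\mathbf{H} Z = \begin{pmatrix} J \\ \epsilon\,\eta^\top/\lambda_\epsilon \end{pmatrix}, \qquad
\mathbf{A} Z = \begin{pmatrix} A \\ 0 \end{pmatrix}.
\]
Substituting \eqref{eq:big} yields
\[
\dot{J} = -JA - A^\top J - JSJ - \frac{\sigma\epsilon^2}{\lambda_\epsilon^2}\, \eta\eta^\top + Z^\top \mathbf{W} Z .
\]
The vector $\Delta\xo$ is tangent and $\eta$ is normal, so $\tr A = \tr \Delta$.
By the Sherman--Morrison formula,
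\[
\frac{\epsilon^2}{\lambda_\epsilon^2}\, \eta^\top J^{-1} \eta = \frac{\epsilon^2 a}{\lambda_\epsilon(\lambda_\epsilon - a)} \leq \epsilon .
\]
Using $\mathbf{W} \succeq 0$ and $\tr(SJ) \leq \tr(SH)$, we obtain
\[
\ddt \log\det J = \tr(J^{-1}\dot{J}) \geq -2\tr\Delta - \tr(SH) - \sigma\epsilon .
\]
Since $J(0) = H_0$, it follows that
\[
(1 - a/\lambda_\epsilon) \det H \geq D(t) \exp\left(-\epsilon \int_0^t \sigma\, \td\tau\right).
\]
Both claims follow as $\epsilon \to 0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stability}]
The true error $e = \Xh q = (e_r,e_v)$ has $|e_v| = \sin(\theta/2)$.
It satisfies $\dot{e} = \Delta e + f$, where $f \perp e$ and $|f| \leq \epsilon$, and it has $|e|_W \leq \epsilon$.
Set
\[
\gamma := \tfrac12\cos^2(\theta_0/2), \qquad
L_0 := \frac{\alpha}{16\bar{w}T_0}, \qquad
N := \frac{120}{\gamma L_0^2}, \qquad
h_1 := \frac{\alpha}{4(1 + T_0\sqrt{\bar{w}\bar{s}})^2},
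\]
and
\[
h_\star := \min\left\{ h_1,\ \frac{\alpha\gamma}{40},\ \frac{\gamma L_0^2}{120\,\bar{s}T_0},\ \frac{\gamma}{\bar{s}(N+1)T_0} \right\}.
\]
Put $\epsilon_1^2 := (1 + 2/\us)\epsilon^2$, and choose $\epsilon_\star$ so that $\epsilon \leq \epsilon_\star$ implies
\[
\epsilon_1^2 \leq \min\left\{ \tfrac12 \us (1-2\gamma)^2 h^2,\ h/T_0,\ \gamma\us h^2/64 \right\}.
\]
Equation \eqref{eq:quat} and the bound on $\sigma$ give $0 \leq \lambda \leq h/4$.
Let $[0,t_*)$ be the maximal interval on which the observer exists with $H_v \succ (1-\gamma)hI$.
On this interval $H_v \succeq \frac{h}{2} I \succeq 2\lambda I$, so $\pm\xo$ are the only global minimisers.

\emph{Step 1: the residual is small.}
Let $E := |e|_H^2$.
Since $S \succeq \us I$ and $|He| \geq E$,
\begin{align}\label{eq:E}
\dot{E} = -|He|_S^2 + |e|_W^2 + 2\langle He, f\rangle \leq -\tfrac12 |He|_S^2 + \epsilon_1^2 \leq -\tfrac12 \us E^2 + \epsilon_1^2 .
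\end{align}
The initial bound $E \leq (1-2\gamma)h$ therefore persists.
Hence $|e_v|^2 \leq (1-2\gamma)/(1-\gamma) \leq 1-\gamma$, and $e_r^2 \geq \gamma$.
As $|He|_S^2 \geq \sigma\lambda^2 e_r^2$, integrating \eqref{eq:E} gives
\begin{align}\label{eq:intlambda}
\int_{t_0}^{t} \sigma\lambda^2\, \td\tau \leq \frac{2}{\gamma}\left( h + \epsilon_1^2 (t - t_0) \right), \qquad 0 \leq t_0 \leq t < t_* .
\end{align}
Call an interval $[jT_0,(j+1)T_0] \subset [0,t_*)$ with $j$ an integer a \emph{window}.
Since $w = \dot{\lambda} + \sigma\lambda^2$, on every window
\begin{align}\label{eq:intw}
\int w\, \td\tau \leq \frac{5h}{\gamma} \leq \frac{\alpha}{8}.
\end{align}
Call a window \emph{slow} if $\int |\delta|\, \td\tau \leq L_0$, and \emph{fast} otherwise.

\emph{Step 2: a slow window ends with $H_v \succeq hI$.}
Let the window start at $t$.
The transition matrix of $\dot{x} = \Delta x$ is $\Psi(\tau) = \Xh(\tau)\Phi(\tau,t)\Xh(t)^{-1}$.
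It is orthogonal and satisfies $\|\Psi - I\| \leq L_0$.
By persistent excitation, the second smallest eigenvalue of $\int \Psi^\top W \Psi\, \td\tau$ is at least $\alpha$.
This matrix differs from $\int W \td\tau \succeq 0$ by at most $2\bar{w}T_0L_0 = \alpha/8$ in operator norm.
So the compression of $\int W \td\tau$ to any plane has trace at least $7\alpha/8$.
Applying this to the planes containing $\xo$, and using \eqref{eq:intw}, gives $\int W_v\, \td\tau \succeq \frac34 \alpha I$.

Let $v \in \R^3$ be a unit vector and put $p := v^\top H_v(t+T_0) v$.
Solve $\dot{x} = \delta^\times x + u$, with $u = S_v H_v x$, backwards from $x(t+T_0) = v$.
By \eqref{eq:quat}, $\ddt |x|_{H_v}^2 = |u|_{S_v^{-1}}^2 + |x|_{W_v}^2$.
Hence $\int |u|^2 \td\tau \leq \bar{s}p$ and $\int |x|_{W_v}^2 \td\tau \leq p$.
The flow of $\delta^\times$ is orthogonal, so variation of constants gives $|x - v| \leq L_0 + \sqrt{T_0\bar{s}p}$ on the window.
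By the triangle inequality in $L^2$,
\[
\sqrt{3\alpha/4} \leq \left( \int |v|_{W_v}^2 \td\tau \right)^{1/2} \leq \sqrt{p} + \sqrt{\bar{w}T_0}\left( L_0 + \sqrt{T_0\bar{s}p} \right).
\]
Since $\alpha \leq \bar{w}T_0$, we have $\sqrt{\bar{w}T_0}\,L_0 \leq \sqrt{\alpha}/16$.
It follows that $p \geq h_1 \geq h$.

\emph{Step 3: a fast window reduces $\tr H_v^{-1}$.}
From $W \succeq 0$ we get $gg^\top \preceq w W_v$.
Together with $H_v \succeq 2\lambda I$, this gives
\[
|\delta|^2 \leq 4 |H_v^{-1} g|^2 \leq 4 w \tr(H_v^{-1} W_v H_v^{-1}).
\]
On a fast window, the Cauchy--Schwarz inequality and \eqref{eq:intw} imply
\[
\int \tr(H_v^{-1} W_v H_v^{-1})\, \td\tau \geq \frac{\gamma L_0^2}{20h}.
\]
By \eqref{eq:inverse}, $\tr H_v^{-1}$ decreases over the window by at least
\[
\frac{\gamma L_0^2}{20h} - 3\bar{s}T_0 \geq \frac{\gamma L_0^2}{40h} = \frac{3}{Nh}.
\]

\emph{Step 4: existence for all time.}
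At time zero and at the end of each slow window we have $H_v \succeq hI$, and so $\tr H_v^{-1} \leq 3/h$.
By Step 3, fewer than $N$ consecutive fast windows can follow such a time.
Every $t < t_*$ therefore lies at most $(N+1)T_0$ after such a time, and \eqref{eq:inverse} gives
\[
\|H_v^{-1}(t)\| \leq \frac1h + \bar{s}(N+1)T_0 \leq \frac{1+\gamma}{h} < \frac{1}{(1-\gamma)h}.
\]
Since also $H_v \preceq (h + \bar{w}t)I$, we conclude that $t_* = \infty$.

\emph{Step 5: exponential decay.}
Let $F := E - \lambda = e_v^\top (H_v - \lambda I) e_v$.
Then $F \geq \frac{h}{4}|e_v|^2$ and $|H_v e_v|^2 \geq \frac{h}{2} F$.
Because $f \perp e$, we have $|\langle He, f\rangle| = |\langle (H - \lambda I)e, f\rangle| \leq \epsilon |H_v e_v|$.
Subtracting $\dot{\lambda}$ from the identity in \eqref{eq:E}, and dropping $-w$, gives
\[
\dot{F} \leq \sigma\lambda^2 |e_v|^2 - \tfrac12 \us |H_v e_v|^2 + \epsilon_1^2
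\leq \left( \frac{4\sigma\lambda^2}{h} - \frac{\us h}{4} \right) F + \epsilon_1^2 .
\]
By \eqref{eq:intlambda} and the choice of $\epsilon_\star$, the integral of the bracket over any interval $[t_0,t]$ is at most $8/\gamma - \us h (t-t_0)/8$.
Gr\"onwall's inequality and $F(0) = h|e_v(0)|^2$ yield
\[
|e_v(t)|^2 \leq 4\exp(8/\gamma) \left( \exp(-\us h t/8)\, |e_v(0)|^2 + \frac{8\epsilon_1^2}{\us h^2} \right).
\]
The claim follows from $\theta/\pi \leq |e_v| \leq \theta/2$.
\end{proof}

\end{document}
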